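\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Inferential Privacy for Time-Series Data\\ Composes Like Group Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitive time series is usually analyzed many times, so a privacy guarantee for it has to survive composition. Song and Chaudhuri proved that, under Markov chain priors, the Pufferfish privacy parameters of repeated runs of the Markov Quilt Mechanism add up. Their result and its recent extension to other mechanisms need noise that grows linearly in the number of releases, with a further logarithmic factor to pay for distant correlations.

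We remove the logarithmic factor and obtain square-root composition. Let $\tau$ be the lag at which the max-influence of one state on another drops to $\log 2$. We show that the laws of the whole series under two values of a secret can be coupled so that, with probability one, they differ in at most $6\tau-3$ entries. The optimal, adaptive and Gaussian composition theorems of differential privacy therefore hold for Pufferfish privacy at this group size, with no correction term. The resulting noise level is optimal up to a universal constant for \emph{every} class of Markov chains: for small $\epsilon$, additive noise that composes linearly at cost $\epsilon$ per Lipschitz query must have magnitude $\Omega(\tau/\epsilon)$. No stationarity, reversibility or time-homogeneity is assumed.
\end{abstract}

\section{Introduction}

Activity logs, meter readings and location traces record the state of one person or household over time. An analyst may legitimately want long-run statistics of such a series, while the subject wants the state at any given moment to remain hidden. Differential privacy~\cite{DMNS06} applied to single entries does not achieve this, because an entry can be inferred from its neighbors. Pufferfish privacy~\cite{KM14} takes the correlation into account. It fixes a class $\Theta$ of priors, here Markov chains, and asks that no adversary with a prior in $\Theta$ learn much about any one state.

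The difficulty is that Pufferfish guarantees need not survive repeated use of the data. Song and Chaudhuri~\cite{SC17} showed that they do survive for the Markov Quilt Mechanism (MQM) of~\cite{SWC17}: $K$ runs with parameters $\epsilon_1,\dots,\epsilon_K$ are together $\sum_k\epsilon_k$-Pufferfish private. Bai, He, Gu, Kifer and Maeng~\cite{BHGKM26} extended this approach to all mechanisms with pure differential privacy. Both works protect the entries near the secret as a group, and add a correction for the influence of the secret on the remaining entries. The correction must fit within the privacy budget, so the group must grow as the budget shrinks.

We show that a single group size works for all budgets and all mechanisms, and that no correction is needed. Let $\tau$ be the lag beyond which changing one state changes the conditional probabilities of another by at most a factor of two. We have three results.

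First, any guarantee that a mechanism gives to groups of $6\tau-3$ entries is also a Pufferfish guarantee (Theorem~\ref{thm:transfer}). This follows from a coupling in which the number of disagreements is bounded with probability one, however long the chain is (Theorem~\ref{thm:coupling}).

Second, we deduce parallel and adaptive sequential composition theorems for arbitrary differentially private mechanisms. We also show that MQM, with its noise unchanged, obeys the optimal composition bound of differential privacy (Theorem~\ref{thm:mqm}). This contains the sequential theorem of~\cite{SC17}. Table~\ref{tab:compare} shows the gain in a basic example.

Third, we prove matching lower bounds for every class $\Theta$ (Theorem~\ref{thm:lower}). For small $\epsilon$, the least additive noise that composes linearly at cost $\epsilon$ per query is of order $\tau/\epsilon$. For small $\mu$, the least Gaussian noise that answers $K$ queries with total Gaussian privacy parameter $\mu$ is of order $\tau\sqrt K/\mu$. The implied constants are universal.

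\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Analysis & Total guarantee & Noise per query\\
\hline
Song and Chaudhuri~\cite{SC17} & $\epsilon$ & $\tau K\log(2K/\epsilon)/\epsilon$\\
Influence curves~\cite{BHGKM26} & $\epsilon$ & $\tau K\log(2/\epsilon)/\epsilon$\\
Theorem~\ref{thm:seq} & $\epsilon$ & $\tau K/\epsilon$\\
Theorem~\ref{thm:seq} & $(\epsilon,\delta)$ & $\tau\sqrt{K\log(1/\delta)}/\epsilon$\\
\hline
\end{tabular}
\caption{Laplace scale, up to constants, that each analysis requires for $K$ queries on a long stationary two-state chain with flip probability $p\le 1/4$. Here $\tau\asymp 1/p$, $\epsilon\le1$ and $\delta\le1/2$.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

For differential privacy, linear composition goes back to~\cite{DMNS06}, square-root composition to~\cite{DRV10}, and the optimal bound to~\cite{KOV15}. We use the formulation by trade-off functions in~\cite{DRS22}.

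For Pufferfish privacy, the closest results are~\cite{SC17} and~\cite{BHGKM26}, which we recall in Section~\ref{sec:mqm}. The latter also shows that linear composition forces inequalities resembling those of differential privacy. Cao et al.~\cite{CYXX17} track the leakage of per-time-step releases under Markov correlations. Ghosh and Kleinberg~\cite{GK16} convert pure differential privacy to inferential privacy without an additive term, but they require a Dobrushin-type condition of weak dependence. Pierquin et al.~\cite{PBTB24} develop R\'enyi Pufferfish privacy and use amplification by iteration in place of composition.

The principle that a coupling with bounded displacement transfers privacy guarantees is known. It underlies the Wasserstein mechanism~\cite{SWC17,PBTB24} and the lifting theorems of Kawamoto and Murakami~\cite{KM19}. Our contribution on this side is to construct such a coupling for whole trajectories, with displacement $O(\tau)$. Marton's couplings~\cite{Mar96} and coupling independence~\cite{CZ23} bound the \emph{expected} number of disagreements, which does not suffice for this transfer. In Euclidean optimal transport it is known that a lower bound on a density helps to control the maximal displacement~\cite{BJR07}, and our construction is in that spirit. Our lower bound borrows from Hermon and Peres~\cite{HP18} the idea of deriving mixing in a strong norm from the probability of staying in small sets. Their characterization is for reversible chains; we give a separate argument that covers all chains.

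\section{Preliminaries}

\subsection{Time Series Data and Markov Chains}

The data is a sequence $X=(X_1,\dots,X_T)$ with values in a finite set $\calX$. A prior $\theta$ is the law of a Markov chain $X_1\to\dots\to X_T$. Its initial distribution is arbitrary, and its transition matrices may depend on time and may have zero entries. The class $\Theta$ is any set of such priors. We will use that the reversed sequence is again a Markov chain, and that past and future are independent given the present.

When $\theta$ is fixed, $q_t$ denotes the law of $X_t$ and $\calX_t$ its support.

\subsection{The Pufferfish Privacy Framework}

A \emph{secret pair} is a tuple $(\theta,i,a,b)$ with $\theta\in\Theta$, $1\le i\le T$ and distinct $a,b\in\calX_i$. We assume that at least one exists. We write $P_a$ and $\E_a$ for probability and expectation under $\theta$ given $X_i=a$.

To treat several kinds of guarantee at once, we use trade-off functions~\cite{DRS22}. For distributions $P$ and $Q$, let
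\[
\mathsf T(P,Q)(\alpha)=\inf\{1-\E_Q\phi:\ 0\le\phi\le1,\ \E_P\phi\le\alpha\}.
\]
We only use symmetric trade-off functions, that is, $f=\mathsf T(P,Q)=\mathsf T(Q,P)$ for some $P,Q$. Two distributions are \emph{$f$-close} if their trade-off function is at least $f$ in both orders. The product of trade-off functions is $\mathsf T(P,Q)\otimes\mathsf T(P',Q')=\mathsf T(P\times P',Q\times Q')$. Let $f_\epsilon$ be the trade-off function of two coins with biases $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$, and let $G_\mu=\mathsf T(N(0,1),N(\mu,1))$.

\begin{definition}[Pufferfish Privacy]
A mechanism $M$ is \emph{$f$-Pufferfish private} if, for every secret pair, the laws of $M(X)$ under $P_a$ and $P_b$ are $f$-close. It is \emph{$(\epsilon,\delta)$-Pufferfish private} if $P_a(M(X)\in S)\le e^\epsilon P_b(M(X)\in S)+\delta$ for every secret pair and every event $S$. The case $\delta=0$ is called $\epsilon$-Pufferfish privacy.
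\end{definition}

We need the following facts. The first four are from~\cite{DRS22} and the fifth is from~\cite{KOV15}.
\begin{enumerate}
\item[(F1)] Trade-off functions are convex, and post-processing preserves $f$-closeness. The product $\otimes$ is well defined, commutative, associative and monotone, and $f\otimes g\le f$.
\item[(F2)] Suppose $U$ and $U'$ have $f$-close laws, and for every $u$ the laws of $V$ given $U=u$ and of $V'$ given $U'=u$ are $g$-close. Then $(U,V)$ and $(U',V')$ have $(f\otimes g)$-close laws.
\item[(F3)] $P$ and $Q$ are $f_\epsilon$-close exactly when $e^{-\epsilon}Q\le P\le e^\epsilon Q$. In particular $f_\epsilon\otimes f_{\epsilon'}\ge f_{\epsilon+\epsilon'}$.
\item[(F4)] $\bigotimes_k G_{\mu_k}=G_\mu$ with $\mu^2=\sum_k\mu_k^2$. If $P$ and $Q$ are $G_\mu$-close, their R\'enyi divergences satisfy $D_\alpha(P\|Q)\le\alpha\mu^2/2$ for all $\alpha>1$.
\item[(F5)] If $P$ and $Q$ are $\bigotimes_k f_{\epsilon_k}$-close and $0<\delta<1$, then $P(S)\le e^{\epsilon(\delta)}Q(S)+\delta$ for all $S$, where
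\begin{equation}\label{eq:adv}
\epsilon(\delta)=\tfrac12\textstyle\sum_k\epsilon_k^2+\sqrt{2\log(1/\delta)\sum_k\epsilon_k^2}.
\end{equation}
\end{enumerate}

\subsection{Notation}

We write $[T]=\{1,\dots,T\}$ and $X_A=(X_t)_{t\in A}$. The Hamming distance on $\calX^T$ is $d_H$, and a query $F:\calX^T\to\mathbb R$ is \emph{$1$-Lipschitz} if $|F(x)-F(x')|\le d_H(x,x')$. A mechanism $M$ is \emph{$f$-private for groups of size $r$} if $M(x)$ and $M(x')$ have $f$-close laws whenever $d_H(x,x')\le r$. It is \emph{$\eta$-differentially private} if this holds with $f=f_\eta$ and $r=1$; it is then $f_{r\eta}$-private for groups of size $r$. The positive and negative parts of a function $D$ are $D^+,D^-\ge0$.

\subsection{The Markov Quilt Mechanism}\label{sec:mqm}

The \emph{max-influence}~\cite{SWC17} of $X_i$ on $X_A$ under $\theta$ is
\[
e_\theta(X_A\mid X_i)=\max_{a,b\in\calX_i}\ \max_{x_A:\,P_a(X_A=x_A)>0}\ \log\frac{P_a(X_A=x_A)}{P_b(X_A=x_A)}\ \in[0,\infty].
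\]
An interval $N\subseteq[T]$ containing $i$ is called a nearby set of $X_i$. Its \emph{Markov Quilt} consists of the at most two nodes that border it. By the Markov property, the max-influence of $X_i$ on the quilt equals its max-influence on all of $X_{[T]\setminus N}$.

Given $\epsilon>0$ and a $1$-Lipschitz query $F$, MQM releases $F(X)$ plus Laplace noise of scale $\sigma$. The scale does not depend on $F$ or on the data. It is chosen so that, for every $\theta\in\Theta$ and $i\in[T]$, some nearby set $N$ satisfies
\begin{equation}\label{eq:mqm}
|N|/\sigma+e_\theta(X_{[T]\setminus N}\mid X_i)\le\epsilon .
\end{equation}
The exact version of MQM takes the least such $\sigma$, and the approximate version uses an upper bound on the max-influence. We use only~\eqref{eq:mqm}, so our results cover both.

Our bounds depend on $\Theta$ through one number.

\begin{definition}[Influence Time]
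The \emph{influence time} $\tau$ of $\Theta$ is the least integer $t\ge1$ such that $e_\theta(X_j\mid X_i)\le\log2$ for all $\theta\in\Theta$ and all $i,j\in[T]$ with $|i-j|\ge t$.
\end{definition}

Always $\tau\le T$, and $\tau$ is determined by the two-point marginals of the priors. For a long stationary chain it is a version of the uniform mixing time.

\mypara{Previous Results on Composition.}
The sequential theorem of~\cite{SC17} is the following.

\begin{theorem}[\cite{SC17}]\label{thm:old}
Running MQM on $1$-Lipschitz queries $F_1,\dots,F_K$ with parameters $\epsilon_1,\dots,\epsilon_K$ is $\sum_k\epsilon_k$-Pufferfish private.
\end{theorem}

The influence curve of~\cite{BHGKM26} records how much influence $A$ remains when $B$ entries are set aside. It yields Pufferfish bounds of the form $A+B\sum_k\eta_k$ for a sequence of $\eta_k$-differentially private mechanisms.

\section{Results}

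Throughout, $\Theta$ is an arbitrary class of Markov chains, $\tau$ is its influence time, and
\[
r=6\tau-3 .
\]
All proofs are in the appendix.

\subsection{Reduction to Group Privacy}

\begin{theorem}\label{thm:coupling}
For every secret pair there is a coupling $(X,X')$ of $P_a$ and $P_b$ such that $d_H(X,X')\le r$ with probability one.
\end{theorem}

The familiar coupling runs two copies of the chain until they meet. It typically has a geometric number of disagreements, and cutting off the tail costs a logarithm. We instead allow disagreements far from the secret. In our coupling, $X$ and $X'$ agree outside three windows of length at most $2\tau-1$. One is centered at $i$, and the other two lie at random positions, one on each side. The idea is to replace a long move of a small amount of probability mass by a relay of short moves, each made by a different piece of mass.

\begin{theorem}\label{thm:transfer}
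Every mechanism that is $f$-private for groups of size $r$ is $f$-Pufferfish private.
\end{theorem}

The mechanism here may be an entire interaction with an analyst. So any accounting that is valid for groups of $r$ entries is valid for Pufferfish privacy.

\subsection{Parallel Composition}

\begin{corollary}\label{cor:par}
Let $I_1,\dots,I_K\subseteq[T]$ be fixed disjoint sets. Suppose $M_k$ reads only $X_{I_k}$, uses its own randomness, and is $(\epsilon_k/r)$-differentially private. Then the joint release is $\max_k\epsilon_k$-Pufferfish private.
\end{corollary}

The guarantee $\max_k\epsilon_k$ in~\cite{SC17} is for two well-separated segments, with noise calibrated to each segment. With noise calibrated to $\tau$, there may be any number of sets, and they may be adjacent or interleaved.

\subsection{Sequential Composition}

\mypara{Setup.}
Mechanisms $M_1,\dots,M_K$ are run in turn on the same series, each with fresh randomness. The choice of $M_k$, including its query, may depend on the earlier outputs. Its privacy parameters are fixed in advance and must hold for every value of those outputs. The \emph{transcript} is the list of all $K$ outputs.

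\mypara{General Mechanisms on Markov Chains.}

\begin{theorem}\label{thm:seq}
If each $M_k$ is $g_k$-private for groups of size $r$, then the transcript is $(g_1\otimes\dots\otimes g_K)$-Pufferfish private. In particular:
\begin{enumerate}
\item Suppose each $M_k$ is $(\epsilon_k/r)$-differentially private; for example, it adds Laplace noise of scale $r/\epsilon_k$ to a $1$-Lipschitz query. Then the transcript is $\sum_k\epsilon_k$-Pufferfish private. For every $\delta\in(0,1)$ it is also $(\epsilon(\delta),\delta)$-Pufferfish private, with $\epsilon(\delta)$ as in~\eqref{eq:adv}.
\item Suppose each $M_k$ adds Gaussian noise of standard deviation $r/\mu_k$ to a $1$-Lipschitz query. Then the transcript is $G_\mu$-Pufferfish private with $\mu^2=\sum_k\mu_k^2$.
\end{enumerate}
\end{theorem}

\mypara{MQM on Markov Chains.}
The next theorem strengthens Theorem~\ref{thm:old} without changing the mechanism.

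\begin{theorem}\label{thm:mqm}
Run MQM on $K$ adaptively chosen $1$-Lipschitz queries with parameters $\epsilon_1,\dots,\epsilon_K$, and let $\sigma_1,\dots,\sigma_K$ be its noise scales. The transcript is
\begin{enumerate}
\item $\bigotimes_k f_{\epsilon_k}$-Pufferfish private, and
\item $\bigotimes_k f_{r/\sigma_k}$-Pufferfish private.
\end{enumerate}
\end{theorem}

The bound in part 1 is the optimal composition bound for $\epsilon_k$-differentially private mechanisms~\cite{KOV15,DRS22}. It implies Theorem~\ref{thm:old} by (F3), and the square-root bound~\eqref{eq:adv} by (F5). Its proof refines the argument of~\cite{SC17}, which intersects the nearby sets of the different runs.

Part 2 is stronger when the $\epsilon_k$ are small and the chain is long, and the gain is unbounded. To see this, suppose $\Theta$ contains a stationary irreducible chain whose transition matrix has an eigenvalue of modulus $\xi\in(0,1)$. Then two rows of the $t$-step matrix are at total variation distance at least $\xi^t$, and the same holds for the time reversal. Distributions within a factor $e^c$ of each other are at distance at most $c/2$, so $e_\theta(X_j\mid X_i)\ge2\xi^{|i-j|}$. Hence a set of nodes on which $X_i$ has max-influence at most $\epsilon$ contains no node at distance less than
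\[
\ell(\epsilon)=\frac{\log(2/\epsilon)}{\log(1/\xi)}
\]
from $i$. This is the source of the logarithms in Table~\ref{tab:compare}. For $\epsilon_k\le1$ and $T\ge\ell(\epsilon_k)$, it gives $\sigma_k\ge\ell(\epsilon_k)/\epsilon_k$. Part 2 then replaces the total $\sum_k\epsilon_k$ of Theorem~\ref{thm:old} by at most
\[
r\log(1/\xi)\sum_k\frac{\epsilon_k}{\log(2/\epsilon_k)} .
\]

\subsection{Lower Bounds}

The next theorem holds for each class $\Theta$ separately. It shows that no other property of the priors can improve our calibration by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon,\mu\le1/25$.
\begin{enumerate}
\item Let $Z_1,Z_2,\dots$ be independent copies of any real random variable $Z$, independent of $X$. Suppose that, for every $1$-Lipschitz $F$ and every $K$, the release $(F(X)+Z_k)_{k\le K}$ is $K\epsilon$-Pufferfish private. Then
\[
\E|Z|\ge\frac{\tau}{500\,\epsilon}.
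\]
\item Fix $K$, and let the $Z_k$ be independent $N(0,\sigma^2)$ variables. Suppose that, for every $1$-Lipschitz $F$, the release $(F(X)+Z_k)_{k\le K}$ is $G_\mu$-Pufferfish private. Then
\[
\sigma\ge\frac{\tau\sqrt K}{78\,\mu}.
\]
\item If Theorem~\ref{thm:coupling} holds for $\Theta$ with an integer $d$ in place of $r$, then $d\ge\tau/65$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:seq}, noise of magnitude $6\tau/\epsilon$ suffices in part 1, and $\sigma=6\tau\sqrt K/\mu$ suffices in part 2. These lower bounds concern noise that, like the noise of MQM, serves all $1$-Lipschitz queries. A particular query may need less.

\section{Conclusion}

Under Markov chain priors, Pufferfish privacy can be accounted for as group privacy with groups of $6\tau-3$ entries. This brings adaptive, square-root and Gaussian composition to time series without a correction term. It also determines, up to a universal constant and for every class of chains, how much additive noise linear composition requires at high privacy. We have not tried to match the constants in the upper and lower bounds. It would be interesting to know which other graphical models admit a coupling like that of Theorem~\ref{thm:coupling}.

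\appendix
\section{Proofs of the Results}

\subsection{Proofs for the Reduction to Group Privacy}

We first treat chains whose transition matrices have comparable rows. For these, changing the starting state can be absorbed by changing a single later state.

\begin{lemma}\label{lem:one}
Let $\calY_0,\dots,\calY_n$ be finite sets. For $1\le j\le n$, let $R_j$ be a stochastic matrix from $\calY_{j-1}$ to $\calY_j$ with
\begin{equation}\label{eq:rows}
R_j(u,v)\le2R_j(u',v)\qquad\text{for all }u,u',v.
\end{equation}
For $a,b\in\calY_0$, let $\nu_a$ and $\nu_b$ be the laws of $(Y_1,\dots,Y_n)$ for the chain with these transitions started at $Y_0=a$ and $Y_0=b$. Then $\nu_a$ and $\nu_b$ have a coupling under which at most one coordinate differs.
\end{lemma}

\begin{proof}
\emph{Step 1: the marginals.}
Let $\rho_0=\one_a-\one_b$ and $\rho_j=\rho_{j-1}R_j$. Each $\rho_j$ sums to zero. By~\eqref{eq:rows},
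\[
|R_j(u,v)-R_j(u',v)|\le\tfrac13\big(R_j(u,v)+R_j(u',v)\big),
\]
so any two rows of $R_j$ are at total variation distance at most $1/3$. Thus $R_j$ contracts total variation by a factor $1/3$, and $\frac12\|\rho_j\|_1\le3^{-j}$. The positive and negative parts of $\rho_{j-1}$ both have mass $\frac12\|\rho_{j-1}\|_1$. Using~\eqref{eq:rows} again,
\begin{equation}\label{eq:rho}
|\rho_j(v)|\le3^{-(j-1)}\Big(\max_uR_j(u,v)-\min_uR_j(u,v)\Big)\le3^{-(j-1)}\min_uR_j(u,v).
\end{equation}

\emph{Step 2: a telescoping sum.}
For $y=(y_1,\dots,y_n)$ put $y_0=b$, and define
\[
D_j(y)=\rho_j(y_j)\prod_{l\ne j}R_l(y_{l-1},y_l)\quad(1\le j\le n),\qquad D_{n+1}=0,\qquad \Delta_j=D_j-D_{j+1}.
\]
Then $D_1=\nu_a-\nu_b$, and so
\begin{equation}\label{eq:tele}
\nu_a-\nu_b=\sum_{j=1}^n\Delta_j .
\end{equation}
A \emph{$j$-line} is a set obtained by fixing every coordinate except $y_j$. We claim that $\Delta_j$ sums to zero on each $j$-line. For $j=n$ this holds because $\rho_n$ sums to zero. For $j<n$, the identities $\rho_jR_{j+1}=\rho_{j+1}$ and $\sum_{y_j}R_j(y_{j-1},y_j)=1$ give
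\[
\sum_{y_j}D_j(y)=\rho_{j+1}(y_{j+1})\prod_{l\ne j,j+1}R_l(y_{l-1},y_l)=\sum_{y_j}D_{j+1}(y).
\]

\emph{Step 3: there is enough mass.}
By~\eqref{eq:rho}, $|D_j|\le3^{-(j-1)}\nu_b$ pointwise. By~\eqref{eq:rows}, $\nu_a\ge\nu_b/2$, so $D_1^-\le\nu_b/2$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j=1}^n\Delta_j^-\le\sum_{j=1}^n\big(D_j^-+D_{j+1}^+\big)=D_1^-+\sum_{j=2}^n|D_j|\le\Big(\frac12+\sum_{j\ge2}3^{-(j-1)}\Big)\nu_b=\nu_b .
\end{equation}

\emph{Step 4: the coupling.}
On a $j$-line $L$, the functions $\Delta_j^+$ and $\Delta_j^-$ have the same total mass $w_L$. Put $\gamma_j(y,y')=\Delta_j^+(y)\Delta_j^-(y')/w_L$ if $y$ and $y'$ lie on a common $j$-line $L$ with $w_L>0$, and $\gamma_j(y,y')=0$ otherwise. The marginals of $\gamma_j$ are $\Delta_j^+$ and $\Delta_j^-$. By~\eqref{eq:tele} and~\eqref{eq:mass},
\[
\omega:=\nu_b-\sum_j\Delta_j^-=\nu_a-\sum_j\Delta_j^+\ge0 .
\]
Hence $\gamma(y,y')=\omega(y)\one[y=y']+\sum_j\gamma_j(y,y')$ is nonnegative and has marginals $\nu_a$ and $\nu_b$. It is supported on pairs that differ in at most one coordinate.
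\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We first couple the entries to the right of $i$. Let $n=\lfloor(T-i)/\tau\rfloor$ and $Y_j=X_{i+j\tau}$ for $0\le j\le n$. This is a Markov chain on the sets $\calY_j=\calX_{i+j\tau}$, and it satisfies~\eqref{eq:rows} by the definition of $\tau$. Couple its two copies, started at $a$ and at $b$, by Lemma~\ref{lem:one}. (If $n=0$ there is nothing to couple.) They differ at $j=0$ and at no more than one other index.

The other entries to the right of $i$ fall into gaps of at most $\tau-1$ entries: one between each two consecutive $Y_j$, and one after $Y_n$. Given $Y_0,\dots,Y_n$, the gaps are independent, and the law of each depends only on the one or two $Y_j$ that border it. If the bordering values agree in the two copies, fill the gap with the same sample in both. Otherwise fill it with independent samples from the two conditional laws. Each copy then has the correct law. At most three gaps are filled differently, so the copies differ in at most $1+3(\tau-1)=3\tau-2$ entries to the right of $i$.

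The definition of $\tau$ covers both directions of time, so the same construction applies to the reversed chain on the left of $i$. The two sides are independent given $X_i$, and we run the two couplings independently. Counting entry $i$, there are at most $2(3\tau-2)+1=r$ disagreements.
\end{proof}

\begin{lemma}\label{lem:mix}
Suppose $M$ is $f$-private for groups of size $d$, and $X,X'$ are random datasets with $d_H(X,X')\le d$ almost surely. Then $M(X)$ and $M(X')$ have $f$-close laws.
\end{lemma}

\begin{proof}
For a test $\phi$, let $\varphi(x)=\E\,\phi(M(x))$. Then $1-\varphi(X')\ge f(\varphi(X))$ almost surely. Since $f$ is convex, $1-\E\varphi(X')\ge f(\E\varphi(X))$. The same holds with $X$ and $X'$ exchanged. As $f$ is non-increasing, these inequalities over all $\phi$ are the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Lemma~\ref{lem:mix} to the coupling of Theorem~\ref{thm:coupling}.
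\end{proof}

\subsection{Proofs for Parallel and Sequential Composition}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Changing one entry affects at most one $M_k$, so the joint release is $(\max_k\epsilon_k/r)$-differentially private. It is therefore $f_{\max_k\epsilon_k}$-private for groups of size $r$, and Theorem~\ref{thm:transfer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Fix $x,x'$ with $d_H(x,x')\le r$. By (F2) and induction, the transcripts on $x$ and $x'$ have $(g_1\otimes\dots\otimes g_K)$-close laws. Theorem~\ref{thm:transfer} gives the main claim. For part 1, take $g_k=f_{\epsilon_k}$ and use (F3) and (F5). For part 2, the values of a query at $x$ and $x'$ differ by at most $r$, so we may take $g_k=G_{\mu_k}$ and use (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mqm}]
The $k$th run is $(1/\sigma_k)$-differentially private, so part 2 follows from Theorem~\ref{thm:seq}.

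For part 1, fix a secret pair. Let $N_k$ be a nearby set satisfying~\eqref{eq:mqm} for the $k$th run, and let $c_k=e_\theta(X_{[T]\setminus N_k}\mid X_i)$. Put $N=\bigcap_kN_k$, which is an interval containing $i$, and $V=X_{[T]\setminus N}$.

We claim that the laws of $V$ under $P_a$ and $P_b$ are $\bigotimes_kf_{c_k}$-close. Choose $k_1$ so that $N_{k_1}$ has the same left end as $N$, and $k_2$ so that $N_{k_2}$ has the same right end. If $k_1=k_2$, then $N=N_{k_1}$ and the laws are $f_{c_{k_1}}$-close by (F3). Suppose $k_1\ne k_2$. The part of $V$ to the left of $N$ is a subvector of $X_{[T]\setminus N_{k_1}}$, so its two laws are $f_{c_{k_1}}$-close. Likewise the two laws of the right part are $f_{c_{k_2}}$-close. The two parts are independent given $X_i$, so the laws of $V$ are $(f_{c_{k_1}}\otimes f_{c_{k_2}})$-close. In both cases (F1) gives the claim. In particular, the two laws of $V$ have the same support.

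Now condition on a value $v$ in this support. Any two datasets with $V=v$ differ in at most $|N|$ entries. By (F2), the transcript is $\bigotimes_kf_{|N|/\sigma_k}$-private for groups of size $|N|$. By Lemma~\ref{lem:mix}, its laws under $P_a(\cdot\mid V=v)$ and $P_b(\cdot\mid V=v)$ are $\bigotimes_kf_{|N|/\sigma_k}$-close. By (F2) again, the two joint laws of $V$ and the transcript are $g$-close, where
\[
g=\bigotimes_k\big(f_{c_k}\otimes f_{|N|/\sigma_k}\big)\ge\bigotimes_kf_{c_k+|N_k|/\sigma_k}\ge\bigotimes_kf_{\epsilon_k}.
\]
Here we used (F3), $|N|\le|N_k|$ and~\eqref{eq:mqm}. Discarding $V$ finishes the proof.
\end{proof}

\subsection{Proofs for the Lower Bounds}

For an integer $m\ge1$, an \emph{$m$-average} is a function $U(x)=\frac1m\sum_{t\in I}g_t(x_t)$ with $|I|\le m$ and $g_t:\calX\to[0,1]$. It takes values in $[0,1]$, and $mU$ is $1$-Lipschitz. All three lower bounds rest on the next lemma.

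\begin{lemma}\label{lem:tilt}
Let $m\ge1$ be an integer. Suppose that for every secret pair, every $m$-average $U$ and every $\lambda>0$,
\begin{equation}\label{eq:tilt}
\E_a\,e^{\lambda U}\le e^{\lambda/5+1/25}\,\E_b\,e^{\lambda U}.
\end{equation}
Then $\tau\le13m$.
\end{lemma}

\begin{proof}
Fix $\theta$, and write $P$ and $\E$ for unconditional probability and expectation. Inequality~\eqref{eq:tilt} is trivial for $b=a$. Averaging over $b\sim q_i$ shows that it also holds with $\E$ in place of $\E_b$.

In Steps 1 and 2, fix $i,j\in[T]$ with $|i-j|=m$, in either order, and a nonempty set $B\subseteq\calX_j$. Let $I$ consist of the $m$ indices between $i$ and $j$, including $j$ and excluding $i$. For $t\in I$ put $g_t(y)=P(X_j\in B\mid X_t=y)$ on $\calX_t$, and $g_t=0$ elsewhere. Let $p_a=P_a(X_j\in B)$ and $\beta=q_j(B)$. By the Markov property, $\E_a\,g_t(X_t)=p_a$ and $\E\,g_t(X_t)=\beta$.

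\emph{Step 1: total variation.}
Take $U=\frac1m\sum_{t\in I}g_t(X_t)$. Jensen's inequality gives $\E_ae^{\lambda U}\ge e^{\lambda p_a}$, and Hoeffding's lemma gives $\E_be^{\lambda U}\le e^{\lambda p_b+\lambda^2/8}$. With $\lambda=1/2$, \eqref{eq:tilt} yields
\[
p_a-p_b\le\tfrac15+\tfrac2{25}+\tfrac1{16}<0.35 .
\]
So any two rows of any $m$-step transition matrix are at total variation distance at most $0.35$.

\emph{Step 2: small sets.}
We claim that
\begin{equation}\label{eq:small}
p_a\le4.2\,\beta^{2/5}.
\end{equation}
This is clear if $p_a\le2\sqrt\beta$. Assume $p_a>2\sqrt\beta$, so that $\beta<1$, and take
\[
U=\frac1m\sum_{t\in I}\one[g_t(X_t)>p_a/2].
\]
If $U<1$, there is a first index $t$ on the way from $i$ to $j$ with $g_t(X_t)\le p_a/2$. The Markov property at that index gives $P_a(U<1,\ X_j\in B)\le p_a/2$. Hence $P_a(U=1)\ge p_a/2$. On the other hand, Markov's inequality gives $\E U\le2\beta/p_a\le\sqrt\beta$. Choose $e^\lambda=\beta^{-1/2}$. By convexity, $\E e^{\lambda U}\le1+e^\lambda\,\E U\le2$. Now the averaged form of~\eqref{eq:tilt} gives
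\[
\tfrac12p_a\,e^\lambda\le2e^{\lambda/5+1/25},
\]
that is, $p_a\le4e^{1/25}\beta^{2/5}$. This proves~\eqref{eq:small}.

\emph{Step 3: bounded densities.}
For $s\ne t$, $x\in\calX_s$ and $y\in\calX_t$, let
\[
h_{s,t}(x,y)=\frac{P(X_s=x,\ X_t=y)}{q_s(x)\,q_t(y)}=h_{t,s}(y,x).
\]
For $|i-j|=m$ and $z>0$, apply~\eqref{eq:small} to $B=\{y:h_{i,j}(a,y)>z\}$, if this set is nonempty. Since $p_a\ge z\beta$, we get $q_j(B)\le(4.2/z)^{5/3}$. Therefore, for every $a\in\calX_i$,
\begin{equation}\label{eq:moment}
\sum_yq_j(y)\,h_{i,j}(a,y)^{3/2}\le\int_0^\infty\tfrac32z^{1/2}\min\{1,(4.2/z)^{5/3}\}\,dz=10\cdot4.2^{3/2}=:J .
\end{equation}
Note that $J^2<7500$.

Let $1\le s\le T-3m$, $x\in\calX_s$ and $y\in\calX_{s+3m}$. Write $\langle\cdot\rangle$ for the average over independent $u\sim q_{s+m}$ and $v\sim q_{s+2m}$, and put
\[
h_1=h_{s,s+m}(x,u),\qquad h_2=h_{s+m,s+2m}(u,v),\qquad h_3=h_{s+2m,s+3m}(v,y).
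\]
The Markov property gives $h_{s,s+3m}(x,y)=\langle h_1h_2h_3\rangle$. Since~\eqref{eq:moment} holds in both directions of time, each of $\langle(h_1h_2)^{3/2}\rangle$, $\langle(h_2h_3)^{3/2}\rangle$ and $\langle(h_1h_3)^{3/2}\rangle$ is at most $J^2$. (Average first over $v$ in the first and first over $u$ in the second; the third factorizes.) H\"older's inequality with exponents $3,3,3$ now gives
\begin{equation}\label{eq:bounded}
h_{s,s+3m}(x,y)=\big\langle(h_1h_2)^{1/2}(h_2h_3)^{1/2}(h_1h_3)^{1/2}\big\rangle\le J^2<7500 .
\end{equation}

\emph{Step 4: densities close to one.}
Now let $i,j\in[T]$ satisfy $j-i\ge13m$, and put $s=j-3m$. Then
\[
h_{i,j}(x,y)=\E\big[h_{s,j}(X_s,y)\mid X_i=x\big].
\]
Since $s-i\ge10m$, Step 1 shows that any two rows of the transition matrix from time $i$ to time $s$ are at total variation distance at most $0.35^{10}$. By~\eqref{eq:bounded}, for fixed $y$ the values of $h_{i,j}(\cdot,y)$ differ by at most $7500\cdot0.35^{10}<1/3$. Their mean under $q_i$ is $1$, so $2/3\le h_{i,j}\le4/3$ everywhere. The ratios that define $e_\theta(X_j\mid X_i)$ and $e_\theta(X_i\mid X_j)$ are ratios of two values of $h_{i,j}$. Both max-influences are therefore at most $\log2$. As $\theta$ was arbitrary, $\tau\le13m$.
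\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.}
We may assume $\E|Z|<\infty$. Take any $s>\E|Z|$ and put $L=2s$. Write $\E\,e^{\mathrm iZ/L}=\varrho e^{\mathrm i\vartheta}$ with $\varrho\ge0$. Then $\varrho\ge1-\E|Z|/L\ge1/2$. The function $\psi(w)=1+\sin(w/L-\vartheta)$ is nonnegative, and $\E\,\psi(u+Z)=1+\varrho\sin(u/L)$ for real $u$. Integrating $\prod_k\psi(w_k)$ against the two laws of the release gives, for every secret pair, every $1$-Lipschitz $F$ and every $K$,
\begin{equation}\label{eq:sine}
\E_a\big(1+\varrho\sin(F/L)\big)^K\le e^{K\epsilon}\,\E_b\big(1+\varrho\sin(F/L)\big)^K .
\end{equation}

First take any secret pair, $K=1$ and $F(x)=\min\{1,\pi L/2\}\,\one[x_i=a]$. Then~\eqref{eq:sine} gives
\[
\sin\min\{1/L,\pi/2\}\le2(e^\epsilon-1)\le2.1\,\epsilon<1 .
\]
So $1/L<\pi/2$ and $2/(\pi L)\le2.1\,\epsilon$, which implies $s\epsilon\ge1/7$. Hence $m=\lceil30s\epsilon\rceil$ satisfies $m\le37s\epsilon$.

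We now verify~\eqref{eq:tilt} for this $m$. Given an $m$-average $U$ and $\lambda>0$, let $K=\lceil\lambda/(5\epsilon)\rceil$ and $\kappa=\lambda/K\le5\epsilon\le1/5$. Define
\[
F=\Psi(U),\qquad\Psi(u)=L\arcsin\frac{e^{\kappa u}-1}{\varrho}\quad(0\le u\le1).
\]
The argument of the arcsine lies in $[0,0.45]$, and
\[
0\le\Psi'(u)\le\frac{2L\kappa\,e^{1/5}}{\sqrt{1-0.45^2}}\le3L\kappa\le30s\epsilon\le m .
\]
Since $mU$ is $1$-Lipschitz, so is $F$. Moreover $(1+\varrho\sin(F/L))^K=e^{\lambda U}$ and $K\epsilon\le\lambda/5+1/25$. Thus~\eqref{eq:sine} implies~\eqref{eq:tilt}. Lemma~\ref{lem:tilt} gives $\tau\le13m\le481s\epsilon$. Let $s$ decrease to $\E|Z|$.

\medskip
\emph{Part 2.}
Let $s=\sigma/\sqrt K$. By averaging the $K$ outputs, $W=F(X)+N(0,s^2)$ is $G_\mu$-Pufferfish private for every $1$-Lipschitz $F$. The query $\one[x_i=a]$ shows that $1/s\le\mu$. Hence $m=\lceil5\mu s\rceil$ satisfies $m\le6\mu s$.

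Given an $m$-average $U$ and $\lambda>0$, take $F=mU$ and $\eta=\lambda/m$. For $u>0$, H\"older's inequality with exponents $1+u$ and $1+1/u$, together with the R\'enyi bound in (F4), gives
\[
\E_a\,e^{\eta W}\le e^{\mu^2/(2u)}\big(\E_b\,e^{(1+u)\eta W}\big)^{1/(1+u)} .
\]
Integrate out the Gaussian noise on both sides, and then use $0\le U\le1$:
\begin{align*}
\E_a\,e^{\lambda U}
&\le\exp\Big(\frac{\mu^2}{2u}+\frac{u\eta^2s^2}{2}\Big)\big(\E_b\,e^{(1+u)\lambda U}\big)^{1/(1+u)}\\
&\le\exp\Big(\frac{\mu^2}{2u}+\frac{u\eta^2s^2}{2}+u\lambda\Big)\,\E_b\,e^{\lambda U}.
\end{align*}
With $u=\mu/(\eta s)$, the last exponent is
\[
\frac{\lambda\mu s}{m}+\frac{\mu m}{s}\le\frac\lambda5+6\mu^2\le\frac\lambda5+\frac1{25}.
\]
So~\eqref{eq:tilt} holds, and $\tau\le13m\le78\mu s$.

\medskip
\emph{Part 3.}
We have $d\ge1$, because the two copies differ at entry $i$. Take $m=5d$. Under the coupling, every $m$-average satisfies $U(X)\le U(X')+1/5$. So~\eqref{eq:tilt} holds, and $\tau\le65d$.
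\end{proof}

\end{document}
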